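# The price of robust interpolation in adversarial training: Sharp thresholds for arbitrary random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training asks a model to return the observed response on a whole ball around each training point. Hassani and Javanmard analyzed this procedure for ReLU random features, with the sample size $n$, the dimension $d$ and the number of features $N$ proportional, and found that overparametrization can hurt. This leaves open whether better features would restore the picture known from ordinary training. There, $n$ features give zero training loss, and slightly more than $n+d$ do so at no statistical cost.

We answer this question for every feature map chosen independently of the data, with no assumption on activation, depth, smoothness or size of the weights. For Gaussian covariates and perturbation radius $\varepsilon$, let $\Lambda=\exp(\varepsilon\sqrt{2\log n})$. Zero adversarial training loss requires order $n\Lambda$ features. A model with zero loss that improves on the zero predictor by a constant requires order $nd\Lambda/\log n$ features. For polynomial targets from a space of dimension $D$, the second threshold is $nD\Lambda$ up to logarithms. Explicit random features attain all these thresholds up to logarithmic factors. The main tool is a Gaussian isoperimetric inequality for the dimension of a linear span.

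## 1. Introduction

Overparametrized models can fit noisy data exactly and still predict well. For models that are linear in fixed features, this takes few parameters: one needs room for the signal, plus somewhat more than $n$ further directions to absorb the noise [18]. Adversarial training sets a harder task. Its loss vanishes only if the model equals $y_i$ on the entire ball of radius $\varepsilon$ around $x_i$.

Hassani and Javanmard [12] computed the limiting risk of adversarial training with ReLU random features when $N\asymp n\asymp d$. One of their reasons for studying random features goes back to [11]. A linear function of the input cannot be constant near each training point and still tell the points apart, whereas a model with enough features escapes this limitation [12, Section 3]. They do not determine how many are enough, and their analysis concerns one activation. One may therefore hope that another feature map achieves, in their regime, what ReLU features do not. This leads to the question:

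> *How many features does a model need in order to be constant around its training points, and how many if it is also to learn?*

Existing results point to different answers.

- The law of robustness [5] is compatible with $N\asymp n$ at a constant radius. It is used in [12] to motivate the proportional regime.
- Robust memorization of worst-case data requires VC dimension of order $nd$ [9]. That argument needs balls whose radius is comparable to their separation, while Gaussian samples are at distance of order $\sqrt d$.

We determine both thresholds up to logarithmic factors. Both lie outside the proportional regime, whatever the features are.

Section 2 describes the results informally and Section 3 reviews earlier work. The theorems are stated in Section 4 and discussed in Section 5. Section 6 lays out the proof, whose details are in the appendices. It has three ingredients: (i) an isoperimetric inequality for the dimension of the span of the features over a ball; (ii) a lower bound on this dimension for any function space that can learn; (iii) a compressed random partition that matches both bounds.

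## 2. Results and discussion: An informal overview

**Problem setting.** As in [12], the data are i.i.d. with
$$y_i=\langle\beta,x_i\rangle+\xi_i,\qquad x_i\sim\mathsf N(0,I_d),\qquad \xi_i\sim\mathsf N(0,\tau^2),\qquad\|\beta\|=1 .$$
We replace the ReLU features $\sigma(Wx)$ by an arbitrary map $\phi:\mathbb R^d\to\mathbb R^N$. The model class is $\mathcal F(\phi)=\{\langle\theta,\phi(\cdot)\rangle:\theta\in\mathbb R^N\}$, and the training objective is unchanged:
$$\mathcal L(f)=\frac1{2n}\sum_{i=1}^n\ \sup_{\|\delta\|\le\varepsilon}\big(y_i-f(x_i+\delta)\big)^2 .$$

**Results and discussion.** Throughout the paper,
$$\Lambda=\exp\big(\varepsilon\sqrt{2\log n}\big).$$
For fixed $\varepsilon>0$ this exceeds every power of $\log n$. The table gives the number of features needed by the best feature map, for $d\ge\log^6n$.

| Goal | $\varepsilon=0$ | $\varepsilon>0$, necessary | $\varepsilon>0$, sufficient |
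|---|---|---|---|
| zero training loss | $n$ | $c\,n\Lambda$ | $n\Lambda\log^2n$ |
| zero training loss and nontrivial prediction | about $n+d$ | $c\,nd\Lambda/\log n$ | $4nd\Lambda\log^7n$ |

There are thus three regimes.

- Below $n\Lambda$, no feature map reaches zero loss.
- Between $n\Lambda$ and $nd\Lambda$, zero loss can be reached. But for every feature map, every model that reaches it is asymptotically no better than the zero predictor, even on unperturbed test data.
- Above $nd\Lambda$, suitable features reach zero loss while matching the adversarial risk of any given linear estimator.

Without an adversary the costs of memorizing and of learning add. With an adversary they multiply.

## 3. Related work

For $\varepsilon=0$, Muthukumar et al. [18] and Ghosh and Belkin [10] bound the excess risk of interpolation from below in terms of $n/N$, for general features. These are the closest analogues of our lower bounds.

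Bubeck and Sellke [5] consider smoothly parametrized classes with polynomially bounded weights. In our normalization, they show that fitting below the noise level forces a Lipschitz constant of order $\sqrt{n/N}$, up to logarithms. Sharper laws for particular random features and tangent kernels appear in [7, 4]. These results concern a weaker notion of fit, and they do not give either of our thresholds. Peng and Yang [20] study the adversarial risk of interpolation in nonparametric regression.

Robust memorization of worst-case data by trained networks is studied by Gao et al. [9] and by Kim, Moon and Yun [14]. The bounds of [14] depend on the ratio of radius to separation. Here that ratio is of order $d^{-1/2}$, and their lower bound is then of the same order as without an adversary.

Li and Li [15] show that $\tilde O(nd)$ additional *trained* parameters suffice to fit the training balls while preserving clean accuracy. Formula (6.5) below is their device of switching a predictor off near the data. We implement it with features fixed in advance and prove a matching lower bound for such features.

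**Origin of the tools.** Lemma E.2 is a form of the scaling theorems of Barthe [2] and Forster [8], and its boundedness argument follows Bennett, Carbery, Christ and Tao [3]. Lemma E.3 is a known matrix form of the Bakry–Émery argument [1]; see [6] for matrix entropies along semigroups. Passing from subspaces to projections to prove that dimension expands is an idea of Lubotzky and Zelmanov [17]. Expansion of small sets underlies lower bounds for near neighbor search [19], and partitioning by the largest random inner product is classical [13]. To our knowledge, Propositions 6.4 and 6.6 and the resulting thresholds are new.

## 4. Main results

The proofs cover polynomial targets as well. Fix $p\ge1$. Let $h=(h_1,\dots,h_D)$ be the orthonormal Hermite polynomials of degree exactly $p$ on $\mathbb R^d$, so that $D=\binom{d+p-1}{p}$. The model of [12] is the case $p=1$, where $h(x)=x$ and $D=d$.

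**Assumption 1.**

(a) The samples are i.i.d., with $x_i\sim\mathsf N(0,I_d)$ and $y_i=\langle\beta,h(x_i)\rangle+\xi_i$. Here $\|\beta\|=1$, and $\xi_i\sim\mathsf N(0,\tau^2)$ is independent noise with $\tau>0$.

(b) The feature map $\phi:\mathbb R^d\to\mathbb R^N$ is Borel. It may be random, but it is independent of $\beta$ and of the data.

**Definition 4.1.** For a test radius $\varepsilon_{\rm test}\ge0$ and a fresh sample $(x,y)$, the standard and adversarial risks are
$$\mathsf{SR}(f)=\mathbb E\,(y-f(x))^2,\qquad \mathsf{AR}(f)=\mathbb E\sup_{\|\delta\|\le\varepsilon_{\rm test}}(y-f(x+\delta))^2 .$$
A model $f\in\mathcal F(\phi)$ is a *robust interpolator* if $\mathcal L(f)=0$. It is *flat* if it is constant on the open ball of radius $\varepsilon$ around each $x_i$. We write $\mathcal V_X$ for the space of flat models.

Every robust interpolator is flat, and $\mathsf{AR}\ge\mathsf{SR}$. The zero predictor is flat, and both of its risks equal $1+\tau^2$.

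**Theorem 4.2 (Lower bounds).** *Let Assumption 1 hold, with $n\ge2$ and $\varepsilon>0$. Put $C_\varepsilon=24e^{2\varepsilon^2+4\varepsilon}$.*

*(a) For every $\beta$,*
$$\mathbb P\big(\mathcal F(\phi)\text{ contains a robust interpolator}\big)\le C_\varepsilon\frac N{n\Lambda}.$$

*(b) If $\beta$ is uniform on the unit sphere, then for a constant $C$ depending only on $p$ and $\varepsilon$,*
$$\mathbb E\Big[1+\tau^2-\inf_{f\in\mathcal V_X}\mathsf{SR}(f)\Big]\le C\,\frac{(\log n)^p}{D}\Big(1+\frac N{n\Lambda}\Big).$$

The bracket in (b) is nonnegative. Suppose $D\gg(\log n)^p$ and $N\ll nD\Lambda/(\log n)^p$. Then, with probability tending to one, all robust interpolators satisfy $\mathsf{AR}(f)\ge1+\tau^2-o(1)$, even those selected with knowledge of $\beta$.

**Theorem 4.3 (Matching features).** *Fix $p,\tau,\varepsilon>0$ and $\varepsilon_{\rm test}\ge0$, and let $n\to\infty$ with $d\ge\log^6n$.*

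*(a) There is a random feature map with $N=\lceil n\Lambda\log^2n\rceil$ for which, with probability tending to one, every response vector has a robust interpolator.*

*(b) There is a random feature map with $N\le4nD\Lambda(\log n)^{2p+5}$ for which the following holds with probability tending to one. For every $b\in\mathbb R^D$ there is a robust interpolator $f_b$, computed from $b$ and the data, such that*
$$\Big|\sqrt{\mathsf{AR}(f_b)}-\sqrt{\mathsf{AR}(\langle b,h\rangle)}\Big|\le\frac{C(1+\|b\|)}{\sqrt{\log n}} .$$
*The constant $C$ depends only on the fixed parameters.*

Since (b) holds for all $b$ at once, $b$ may be any estimator.

## 5. Discussion

### 5.1. The proportional regime

If $N=O(n)$, then for every feature map the probability of zero loss is $O(1/\Lambda)$. It tends to zero even for a vanishing radius, provided $\varepsilon\sqrt{\log n}\to\infty$.

In the formula of [12], the adversary adds a term $\varepsilon\|J\theta\|$ to every absolute residual, for an explicit matrix $J$. A flat model has no such term at the training points. For $p=1$ and $N=O(n)$, Theorem 4.2(b) shows that the best flat model improves on the zero predictor by only $O(\log n/d)$ in expectation. When $n\asymp d$, the width needed for a useful flat model is $d^{2+o(1)}$.

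If $p=1$ and the law of $\phi$ is rotation invariant, as in [12], then the expectation in Theorem 4.2(b) is the same for every $\beta$. The bound then holds for each fixed $\beta$.

### 5.2. Comparison with ReLU features

Let $p=1$ and $f=\theta^{\sf T}\sigma(W\cdot)$ with the shifted ReLU of [12]. The function $f-f(0)$ is positively homogeneous, so flatness forces $f(x_i)=f(0)$ for all $i$. These features therefore never reach zero loss. Theorem 4.2 bounds what any replacement for them can achieve.

On the other hand, $\mathsf{AR}$ is convex and invariant under $f\mapsto-f(-\,\cdot)$. The odd part of $f$ is $\langle b,\cdot\rangle$ with $b=W^{\sf T}\theta/2$, so $\mathsf{AR}(f)\ge\mathsf{AR}(\langle b,\cdot\rangle)$. Theorem 4.3(b) thus turns any ReLU features estimator of bounded risk, of any width, into a robust interpolator whose adversarial risk is no larger, up to $o(1)$.

### 5.3. Scope

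The lower bounds concern exact flatness and real responses. We do not claim them for a fixed positive training loss, for fitting only the signs of the responses, or for trained features. The exact powers of $\log n$ remain open.

## 6. Architecture of the proof

The proof has four steps, which are carried out in Appendices A–D. For the lower bounds we condition on $\phi$.

**Notation.** $B(x,t)$ is the open Euclidean ball. Inside expectations, $x$ is a standard Gaussian vector independent of the sample. For subspaces $G$ and $F$ we write $\dim(G\mid F)=\dim(G+F)-\dim F$, which is nonincreasing in $F$. The probability in Theorem 4.2(a) may be read as an outer probability.

### 6.1. Spans over balls and their derivatives

**Definition 6.1.** A *local system* in a finite-dimensional real vector space $H$ is a countable family of pairs $(v_\alpha,t_\alpha)$, where $v_\alpha\in H$ and $t_\alpha:\mathbb R^d\to[0,\infty)$ is 1-Lipschitz. Its spans are
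$$G(x,t)=\operatorname{span}\{v_\alpha:t_\alpha(x)<t\}.$$
Given an inner product on $H$, we write $P(x,t)$ for the orthogonal projection onto $G(x,t)$.

The image of a local system under a linear map is a local system.

**Lemma 6.2.** *For any map $\psi:\mathbb R^d\to H$, each of the families*
$$\operatorname{span}\psi(B(x,t))\qquad\text{and}\qquad\operatorname{span}\{\psi(z)-\psi(z'):z,z'\in B(x,t)\}$$
*is the family of spans of a local system.*

The projections $P(x,t)$ jump as $x$ moves, so we average over the radius. A *profile* is a continuous, nonincreasing, piecewise $C^1$ function $a:[0,\infty)\to[0,1]$ with compact support. We set $a'=0$ at its finitely many corners and define
$$R(x)=-\int_0^\infty a'(t)P(x,t)\,dt .$$

**Lemma 6.3.** *For a finite local system, $R$ is Lipschitz. Moreover, $\mathbb R^d$ splits into finitely many Borel sets with the following property. On each set there are fixed orthonormal vectors $u_k$, and fixed functions $t_k$ among the $t_\alpha$, such that*
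$$G(x,t)=\operatorname{span}\{u_k:t_k(x)<t\},\qquad R(x)=\sum_ka_k(x)\,u_ku_k^{\sf T},\qquad a_k=a\circ t_k. \tag{6.1}$$
*Almost everywhere on that set, $R$ may be differentiated term by term, and $\|\nabla a_k\|\le|a'(t_k)|$.*

So the eigenvalues of $R$ move while its eigenvectors do not. This is why the estimates below lose no factor of $d$.

### 6.2. An isoperimetric inequality for dimension

Given a local system, put $F_m=G(x_1,\varepsilon)+\dots+G(x_m,\varepsilon)$.

**Proposition 6.4.** *For every local system, $m\ge1$ and $0<t\le\varepsilon$, with $s=\varepsilon-t$,*
$$\mathbb E\dim\big(G(x,t)\mid F_m\big)\le12\,e^{2s^2+2s}\,e^{-s\sqrt{2\log m}}\ \mathbb E\dim G(x,\varepsilon).$$

The classical inequality says that a set of Gaussian measure at most $1/m$ grows by a factor of order at least $e^{s\sqrt{2\log m}}$ when enlarged by $s$. Proposition 6.4 says the same of the dimensions that $m$ samples fail to span.

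**Corollary 6.5.** *If $\dim H\le N$ and $n\ge2$, then for $0<t\le\varepsilon$,*
$$\mathbb E\dim\big(G(x,t)\mid F_{n-1}\big)\le C_\varepsilon\,e^{t\sqrt{2\log n}}\,\frac N{n\Lambda}. \tag{6.2}$$

*Proof of Theorem 4.2(a).* Take $G(x,t)=\operatorname{span}\phi(B(x,t))$. Suppose $\phi(x_n)\in F_{n-1}$. Then $\phi(x_n)$ is a finite linear combination of vectors $\phi(z)$ with $z$ in the first $n-1$ balls. Zero loss forces $y_n$ to equal the corresponding combination of $y_1,\dots,y_{n-1}$. Given the covariates and the other responses, this has probability zero because $\tau>0$.

The probability in (a) is therefore at most $\mathbb P(\phi(x_n)\notin F_{n-1})$. For every $t>0$ this is at most the left side of (6.2). Let $t\downarrow0$. ∎

### 6.3. Learning forces a large local dimension

**Proposition 6.6.** *Let $V$ be a finite-dimensional space of Borel functions that are square integrable for the Gaussian measure. Let $\Pi$ be the orthogonal projection onto its image in $L^2$. For every $t>0$,*
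$$\sum_{j=1}^D\|\Pi h_j\|_{L^2}^2\le p!\Big(1+\frac{2(p+1)}t\Big)^{2p}\ \mathbb E\dim\big(V|_{B(x,t)}\big).$$

*Proof of Theorem 4.2(b).* Let $G(x,t)$ be the span of the differences of $\phi$ over $B(x,t)$. The model $\langle\theta,\phi\rangle$ is flat exactly when $\theta\perp F_n$. Its restriction to $B(x,t)$ is then determined by its value at $x$ and by the functional that $\theta$ induces on $(G(x,t)+F_n)/F_n$. Hence $V=\mathcal V_X\cap L^2$ satisfies
$$\dim\big(V|_{B(x,t)}\big)\le1+\dim\big(G(x,t)\mid F_{n-1}\big). \tag{6.3}$$

Models outside $L^2$ have infinite risk, so
$$1+\tau^2-\inf_{f\in\mathcal V_X}\mathsf{SR}(f)=\|\Pi\langle\beta,h\rangle\|_{L^2}^2 .$$
The space $V$ does not depend on $\beta$. Averaging over $\beta$ therefore gives $D^{-1}\sum_j\|\Pi h_j\|_{L^2}^2$. Now apply Proposition 6.6, (6.3) and (6.2) with $t=\varepsilon/\sqrt{2\log n}$. ∎

### 6.4. Features that attain the thresholds

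Let $\bar\Phi$ be the standard Gaussian upper tail and $\bar\varepsilon=\max(\varepsilon,\varepsilon_{\rm test})$. For a large constant $A$, set
$$J=\lceil\sqrt{2\log n}\rceil,\qquad d_0=\lfloor d/J\rfloor,\qquad\kappa=\sqrt{2\log n}+2\bar\varepsilon+1,\qquad M=\lceil A\log n/\bar\Phi(\kappa)\rceil .$$

Draw $w_1,\dots,w_M$ independently and uniformly from $\mathbb S^{d_0-1}$. For $z\in\mathbb R^{d_0}$, let $c(z)$ be the first index maximizing $\langle w_k,z\rangle$ if the maximum is at least $\kappa$, and let $c(z)=0$ otherwise.

Let $x^{(1)},\dots,x^{(J)}$ be disjoint blocks of $d_0$ coordinates of $x$. Draw independent $g_{j,k}\sim\mathsf N(0,I_m)$ for $j\le J$ and $1\le k\le M$, and put $g_{j,0}=0$. The features are
$$\psi(x)=\sum_{j=1}^Jg_{j,\,c(x^{(j)})}\in\mathbb R^m. \tag{6.4}$$
We write $[u]_r=\big(\mathbb E_x\sup_{\|\delta\|\le\varepsilon_{\rm test}}|u(x+\delta)|^r\big)^{1/r}$.

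**Proposition 6.7.** *In the setting of Theorem 4.3, each of the following holds with probability tending to one.*

*(a) If $m\ge n\Lambda\log^2n$, then for every $\zeta\in\mathbb R^n$ there is $u_\zeta\in\mathcal F(\psi)$ that equals $\zeta_i$ on the closed $\varepsilon$-ball around $x_i$, for all $i$.*

*(b) Suppose $m\ge n\Lambda(\log n)^{2p+5}$. Let $\zeta$ be a function of the data with $\mathbb P(\|\zeta\|_\infty\le(\log n)^p)\to1$. Then $[u_\zeta]_4\le C/\sqrt{\log n}$.*

Part (a) gives Theorem 4.3(a). For Theorem 4.3(b) we use the features $\phi=(\psi,\,h,\,\psi\otimes h)$ and the model
$$f_b=u_y+(1-u_{\mathbf 1})\langle b,h\rangle, \tag{6.5}$$
where $y$ is the response vector and $\mathbf 1$ is the all-ones vector.

## A. Proofs of step 1: Spans over balls

**Proof of Lemma 6.2.** In each ball with rational center and radius, choose finitely many points whose images have the same affine hull as the image of the ball. Let $Z$ be the countable set of chosen points. Every open ball $B$ is a union of rational balls, so $\psi(Z\cap B)$ and $\psi(B)$ have the same affine hull. The two systems are
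$$\big(\psi(z),\ \|\cdot-z\|\big)_{z\in Z}\qquad\text{and}\qquad\big(\psi(z)-\psi(z'),\ \max\{\|\cdot-z\|,\|\cdot-z'\|\}\big)_{z,z'\in Z}.\qquad∎$$

**Proof of Lemma 6.3.** We have $P(x,t)=P(x',t)$ unless $t$ lies between $t_\alpha(x)$ and $t_\alpha(x')$ for some $\alpha$. These $t$ form finitely many intervals of length at most $\|x-x'\|$. Hence $R$ is Lipschitz.

Partition $\mathbb R^d$ according to the increasing order of the numbers $t_\alpha(x)$, breaking ties by index. On each part, apply Gram–Schmidt to the $v_\alpha$ in that order, discarding dependent vectors. This gives (6.1).

Two Lipschitz maps that agree on a Borel set have the same derivative almost everywhere on it, which justifies termwise differentiation. Where $t_k(x)$ is not a corner of $a$, the gradient bound is the chain rule. On the level set of a corner, $a_k$ is constant, so its gradient vanishes almost everywhere there. ∎

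**Reduction to finite systems.** Enumerate a countable local system. For fixed $(x,t)$, the spans of its initial segments are eventually equal to $G(x,t)$. Thus $G(x,t)$ is a Borel function of $x$ with countably many values. By dominated convergence, it suffices to prove Proposition 6.4 and inequality (C.1) below for finite systems.

## B. Proofs of step 2: The isoperimetric inequality

### B.1. Proof of Proposition 6.4

Assume the system is finite. Put
$$g=\mathbb E\dim G(x,\varepsilon),\qquad\mu=\sqrt{2\log m}-2s-2 .$$
The claimed bound is $12e^{-\mu s}g$. The left side is at most $g$, so we may assume $\mu s\ge1$.

*The profile.* Let $a=1$ on $[0,t]$, let $a=0$ on $[\varepsilon,\infty)$, and let
$$a(u)=\frac{\sinh(\mu(\varepsilon-u)/2)}{\sinh(\mu s/2)}\qquad(t\le u\le\varepsilon).$$
The number $\nu=\sinh^{-2}(\mu s/2)$ satisfies $e^{-\mu s}\le\nu\le11e^{-\mu s}$. On $(t,\varepsilon)$ we have
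$$2a'^2=\frac{\mu^2}2(a^2+\nu),\qquad -a^2\log a^2=a^2\log\frac\nu{a^2}+a^2\log\frac1\nu\le\nu+\mu s\,a^2. \tag{B.1}$$
Let $T$ be a random radius independent of $x$, with $\mathbb P(T>u)=a(u)^2$. The random subspace $G=G(x,T)$ takes finitely many values, and $\mathbb E\dim G\le g$.

*Removing the frequent directions.* Set $\ell=me^{-\mu s}$. Choose a subspace $U\subset H$ maximizing
$$\ell\,\mathbb E\dim(G\cap U)-\dim U.$$
This function of $U$ takes finitely many values, so a maximizer exists. Comparing with the zero subspace gives
$$\dim U\le\ell g. \tag{B.2}$$

Let $\pi:H\to H/U$ be the quotient map. For $U'\supset U$, the space $\pi G\cap\pi U'=\pi(G\cap U')$ has dimension $\dim(G\cap U')-\dim(G\cap U)$. Maximality of $U$ therefore gives
$$\ell\,\mathbb E\dim(\pi G\cap\pi U')\le\dim\pi U'.$$
By Lemma E.2, there is an inner product on $H/U$ in which the mean projection onto $\pi G$ is at most $(2/\ell)I$.

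Form $R$, $u_k$, $t_k$ and $a_k$ for the projected system, in this inner product. By (6.1), averaging the projection onto $\pi G(x,T)$ over $T$ gives $R(x)^2$. Hence
$$\bar\rho:=\mathbb E R^2\preceq(2/\ell)I.$$

*The entropy estimate.* Put $K=\log(\ell/2)$. Since $\log m=(\mu+2s+2)^2/2$,
$$K\ge\mu^2/2+\mu s+1. \tag{B.3}$$
Apply Lemma E.3 to $\rho=R^2+\eta I$ with $\eta>0$. By Lemma 6.3, $\rho$ and its partial derivatives are diagonal in a common basis almost everywhere. Therefore
$$\sum_jQ(\rho,\partial_j\rho)=\sum_k\frac{4a_k^2\|\nabla a_k\|^2}{a_k^2+\eta}\le4\sum_ka'(t_k)^2 .$$
Let $\eta\downarrow0$, and use $-\operatorname{tr}\bar\rho\log\bar\rho\ge K\operatorname{tr}\bar\rho$. This gives
$$0\le\mathbb E\sum_k\Big[2a'(t_k)^2-a_k^2\log a_k^2-Ka_k^2\Big].$$

A term with $t_k\le t$ equals $-K$, and a term with $t_k\ge\varepsilon$ is zero. By (B.1) and (B.3), every other term is at most $(\mu^2/2+1)\nu\le K\nu$. There are at least $\dim\pi G(x,t)$ terms with $t_k\le t$, and at most $\dim G(x,\varepsilon)$ terms with $t<t_k<\varepsilon$. Hence
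$$\mathbb E\dim\pi G(x,t)\le\nu g\le11e^{-\mu s}g. \tag{B.4}$$

*Conclusion.* We have
$$\dim\big(G(x,t)\mid F_m\big)\le\dim\pi G(x,t)+\dim\big(G(x,t)\cap U\mid F_m\big).$$
The space $F_m$ contains the $m$ independent copies $G(x_i,t)\cap U$ of $G(x,t)\cap U$. By Lemma E.1 and (B.2), the last term has mean at most $\ell g/m=e^{-\mu s}g$. Adding (B.4) completes the proof. ∎

### B.2. Proof of Corollary 6.5

Let $k=\lceil n/2\rceil-1$ and $m=\lfloor n/2\rfloor$, so that $k+m=n-1$. Condition on $x_1,\dots,x_k$. Apply Proposition 6.4 to the image of the system in $H/F_k$, using the next $m$ samples.

The factor $\mathbb E\dim G(x,\varepsilon)$ becomes $\mathbb E_x\dim(G(x,\varepsilon)\mid F_k)$. By Lemma E.1, its mean is at most $N/(k+1)\le2N/n$. Finally, $m\ge n/3$ implies $\sqrt{2\log m}\ge\sqrt{2\log n}-2$. Since $s\le\varepsilon$, this gives (6.2). ∎

## C. Proofs of step 3: Learning and local dimension

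For a Hermite polynomial $q$ of degree exactly $r$, or a linear combination of these, Gaussian integration by parts gives
$$r\,\mathbb E[qf]=\mathbb E\langle\nabla q,\nabla f\rangle .$$
This holds for every locally Lipschitz $f$ whose gradient grows at most polynomially. The partial derivatives of $q$ have Hermite degree $r-1$.

**Lemma C.1.** *Consider a local system in $\mathbb R^D$. Let $q:\mathbb R^d\to\mathbb R^D$ have coordinates of Hermite degree exactly $r\ge1$. For $u,s>0$,*
$$\mathbb E\|P(x,u)q(x)\|^2\le\Big(1+\frac2s\Big)^2\sum_{j=1}^d\mathbb E\|P(x,u+s)\,\partial_jq(x)\|^2. \tag{C.1}$$

*Proof.* Assume the system is finite. Take the profile that equals $1$ on $[0,u]$ and decreases linearly to $0$ at $u+s$. With $q_k=\langle u_k,q\rangle$ on each set of Lemma 6.3, put
$$Y=\mathbb E\|Rq\|^2=\mathbb E\sum_ka_k^2q_k^2,\qquad Y'=\mathbb E\sum_{k:\,t_k<u+s}\|\nabla q_k\|^2 .$$
The left side of (C.1) is at most $Y$, and the sum on the right equals $Y'$. Integration by parts, Lemma 6.3 and Cauchy–Schwarz give
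$$rY=\sum_j\mathbb E\big\langle\partial_jq,\partial_j(R^2q)\big\rangle=\mathbb E\sum_k\Big[a_k^2\|\nabla q_k\|^2+2a_kq_k\langle\nabla a_k,\nabla q_k\rangle\Big]\le Y'+\frac2s\sqrt{YY'} .$$
Either $Y\le Y'$, or this implies $Y\le(1+2/s)\sqrt{YY'}$. In both cases (C.1) follows. ∎

**Proof of Proposition 6.6.** Choose representatives $\Psi_j\in V$ of $\Pi h_j$, and let $\Psi=(\Psi_1,\dots,\Psi_D)$. Consider the spans $G(x,u)=\operatorname{span}\Psi(B(x,u))$ in $\mathbb R^D$. Equality of row and column rank gives $\dim G(x,t)\le\dim(V|_{B(x,t)})$.

Put $s=t/(p+1)$ and $S=\sum_j\|\Pi h_j\|_{L^2}^2$. Since $\Psi(x)\in G(x,s)$,
$$S=\mathbb E\|\Psi\|^2=\mathbb E\langle\Psi,h\rangle=\mathbb E\langle\Psi,P(x,s)h\rangle .$$
Cauchy–Schwarz yields $S\le\mathbb E\|P(x,s)h\|^2$. Applying Lemma C.1 $p$ times, we get
$$S\le\Big(1+\frac2s\Big)^{2p}\,\mathbb E\sum_{j_1,\dots,j_p}\|P(x,t)\,\partial_{j_1}\cdots\partial_{j_p}h\|^2 .$$

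The derivatives of order $p$ are constant. For every unit vector $v$, iterating $\mathbb E\|\nabla q\|^2=r\,\mathbb Eq^2$ gives
$$\sum_{j_1,\dots,j_p}\langle v,\partial_{j_1}\cdots\partial_{j_p}h\rangle^2=p!\,.$$
Summing over an orthonormal basis of $G(x,t)$ shows that the sum in the previous display equals $p!\dim G(x,t)$. ∎

## D. Proofs of step 4: The construction

Here constants depend only on $p,\tau,\varepsilon,\varepsilon_{\rm test}$, the sample size is large, and "w.h.p." means with probability tending to one.

### D.1. Proof of Proposition 6.7

For $u\ge1$ we have $\bar\Phi(u)\asymp u^{-1}e^{-u^2/2}$ and $\bar\Phi(u)\le e^{-u^2/2}$. These give
$$M=n^{1+o(1)},\qquad M\bar\Phi(\kappa-\varepsilon)\le C\Lambda\log n,\qquad n\Lambda\,\bar\Phi(\kappa-\bar\varepsilon)\le e^{-\sqrt{2\log n}}. \tag{D.1}$$

*The training balls meet few cells.* Put $S_r(z)=\{k:\langle w_k,z\rangle\ge\kappa-r\}$. If $\|z'-z\|\le r$, then $c(z')\in S_r(z)\cup\{0\}$. Define
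$$S=\big\{(j,k):k\in S_\varepsilon(x_i^{(j)})\text{ for some }i\big\}.$$
Given the $w_k$, each $\langle w_k,x_i^{(j)}\rangle$ is standard Gaussian. So (D.1) gives $\mathbb E|S|\le Cn\Lambda(\log n)^{3/2}$. By Markov's inequality, w.h.p.
$$|S|\le n\Lambda\log^2n. \tag{D.2}$$

*The training balls avoid cell $0$.* We have $d_0\ge c(\log n)^{11/2}$ and $\kappa^2\asymp\log n$. By concentration on the sphere and concentration of the Gaussian norm, w.h.p.
$$|\langle w_k,w_{k'}\rangle|\le\kappa^{-4}\quad(k\ne k'),\qquad\|x_i^{(j)}\|\ge\sqrt{d_0}\,(1-\kappa^{-3})\quad(\text{all }i,j).$$

Fix $z$ satisfying this norm bound. Let $w$ be uniform on the sphere, and let $\chi$ be an independent chi variable with $d_0$ degrees of freedom. Then $\chi\langle w,z\rangle/\|z\|$ is standard Gaussian, so
$$\mathbb P_w\big(\langle w,z\rangle\ge\kappa+\kappa^{-1}\big)\ge\bar\Phi(\kappa+2\kappa^{-1})-\mathbb P\big(\chi>\sqrt{d_0}(1+\kappa^{-3})\big)\ge c\,\bar\Phi(\kappa).$$
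The number of $k$ with $\langle w_k,z\rangle\ge\kappa+\kappa^{-1}$ is thus binomial with mean at least $cA\log n$. For $A$ large, Chernoff's bound shows that it is at least $q=\lceil2\varepsilon^2\kappa^2\rceil$ with probability at least $1-n^{-2}$. So w.h.p. this holds for all $nJ$ points $z=x_i^{(j)}$.

The average $\bar w$ of $q$ such vectors satisfies $\|\bar w\|^2\le q^{-1}+\kappa^{-4}\le(\varepsilon\kappa)^{-2}$. For $\|\delta\|\le\varepsilon$ it follows that
$$\max_k\langle w_k,z+\delta\rangle\ge\langle\bar w,z+\delta\rangle\ge\kappa,$$
and hence $c(z+\delta)\ne0$.

*Every sample is isolated in some block.* Call $i$ isolated in block $j$ if $S_\varepsilon(x_i^{(j)})$ is disjoint from $S_\varepsilon(x_{i'}^{(j)})$ for all $i'\neq i$. Given the $w_k$, this fails with probability at most
$$nM\bar\Phi(\kappa-\varepsilon)^2\le Ce^{-\sqrt{2\log n}}\log n,$$
independently over $j$. It therefore fails in all $J$ blocks with probability at most $n^{-2+o(1)}$. So w.h.p. every $i$ is isolated in some block. Let $j(i)$ be the first such block.

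*Proof of (a).* Define $v\in\mathbb R^S$ by $v_{j(i),k}=\zeta_i$ for $k\in S_\varepsilon(x_i^{(j(i))})$, with all other entries zero. Isolation makes this consistent.

By (D.2), the vectors $(g_\alpha)_{\alpha\in S}$ are almost surely linearly independent. Let $\theta$ be the minimum-norm solution of $\langle\theta,g_\alpha\rangle=v_\alpha$ for $\alpha\in S$, and put $u_\zeta=\langle\theta,\psi\rangle$.

On the ball around $x_i$, block $j(i)$ contributes $\zeta_i$, because the ball avoids cell $0$. In any other block $j$, the active cell belongs to $S_\varepsilon(x_i^{(j)})$. It therefore belongs to no other sample that is isolated in block $j$, and it contributes zero. This proves (a).

*Proof of (b).* A standard Gaussian $m\times k$ matrix has least singular value at least $\sqrt m-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$. Since $|S|=o(m)$, w.h.p.
$$\|\theta\|\le2\|v\|/\sqrt m\le2(\log n)^{-3/2}.$$
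Given the data and the $w_k$, the vectors $g_\alpha$ with $\alpha\notin S$ are independent of $\theta$. There are $n^{1+o(1)}$ of them, so w.h.p.
$$|\langle\theta,g_\alpha\rangle|\le2\|\theta\|\sqrt{\log n}\le4/\log n\qquad\text{for all }\alpha\notin S.$$
In particular, $|u_\zeta|\le J(\log n)^p$ everywhere.

For a fresh $x$, let $\mathcal B$ be the event that $k\in S_{\varepsilon_{\rm test}}(x^{(j)})$ for some $(j,k)\in S$. By (D.1) and (D.2),
$$\mathbb P_x(\mathcal B)\le|S|\,\bar\Phi(\kappa-\bar\varepsilon)\le e^{-\sqrt{2\log n}}\log^2n.$$
Outside $\mathcal B$, we have $|u_\zeta|\le4J/\log n$ on the whole test ball. Hence
$$[u_\zeta]_4\le\frac{4J}{\log n}+J(\log n)^p\,\mathbb P_x(\mathcal B)^{1/4}\le\frac C{\sqrt{\log n}}.\qquad∎$$

### D.2. Proof of Theorem 4.3(b)

Take $m=\lceil n\Lambda(\log n)^{2p+5}\rceil$. The number of features is $m+D+mD\le4nD\Lambda(\log n)^{2p+5}$.

We use Gaussian hypercontractivity: $\|q\|_{L^r}\le(r-1)^{p/2}\|q\|_{L^2}$ for $r\ge2$ and polynomials $q$ of degree at most $p$. With $r=2\log n$ and Markov's inequality, it shows that $\max_i|y_i|\le(\log n)^p$ w.h.p. Proposition 6.7 thus applies to both $y$ and $\mathbf 1$. On the $i$th training ball, $u_{\mathbf 1}=1$ and $u_y=y_i$, so the model (6.5) is a robust interpolator.

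Let $q=\langle b,h\rangle$. Taylor's formula gives
$$\sup_{\|\delta\|\le\varepsilon_{\rm test}}|q(x+\delta)|\le\sum_{k=0}^p\frac{\varepsilon_{\rm test}^k}{k!}\|\nabla^kq(x)\|_F .$$
By Minkowski's inequality and hypercontractivity,
$$\big(\mathbb E\|\nabla^kq\|_F^4\big)^{1/2}\le3^p\,\mathbb E\|\nabla^kq\|_F^2\le3^pp!\,\|b\|^2.$$
Hence $[q]_4\le C\|b\|$. The triangle inequality and Hölder's inequality now give
$$\big|\sqrt{\mathsf{AR}(f_b)}-\sqrt{\mathsf{AR}(q)}\big|\le[f_b-q]_2\le[u_y]_4+[u_{\mathbf 1}]_4\,[q]_4\le\frac{C(1+\|b\|)}{\sqrt{\log n}}.\qquad∎$$

## E. Some useful lemmas

**Lemma E.1.** *If $G_1,\dots,G_{m+1}$ are i.i.d. random subspaces of $U$, then*
$$\mathbb E\dim(G_{m+1}\mid G_1+\dots+G_m)\le\frac{\dim U}{m+1}.$$

*Proof.* The numbers $\dim(G_k\mid G_1+\dots+G_{k-1})$ for $k\le m+1$ sum to at most $\dim U$. Their expectations are nonincreasing in $k$. ∎

**Lemma E.2.** *Let $G_i$ be finitely many subspaces of $H$, with weights $c_i\ge0$. Suppose that $\sum_ic_i\dim(G_i\cap U)\le\dim U$ for every subspace $U$. Then $H$ has an inner product in which the orthogonal projections $P_i$ onto $G_i$ satisfy $\sum_ic_iP_i\preceq2I$.*

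*Proof.* Identify $H$ with $\mathbb R^r$ and discard any $G_i=0$. Let the columns of $K_i$ be a basis of $G_i$. For $0\prec A\preceq I$, define
$$\Gamma(A)=\sum_ic_i\log\det(K_i^{\sf T}AK_i)-\log\det A .$$

We first show that $\Gamma$ is bounded below. Call a family of sets $S_i\subset\{1,\dots,r\}$ *admissible* if $|S_i|=\dim G_i$ and
$$\sum_ic_i\,|S_i\cap\{1,\dots,j\}|\le j\qquad\text{for all }j.$$
For an orthogonal matrix $O$, let $S_i$ be the set of $j$ at which $\dim(OG_i\cap\operatorname{span}(e_1,\dots,e_j))$ increases. This family is admissible by hypothesis. The space $OG_i$ has a basis whose last nonzero coordinates are the elements of $S_i$, so the minor $\det(OK_i)_{S_i}$ is nonzero. The continuous function
$$O\mapsto\max_{\text{admissible}}\ \min_i\ \big(\det(OK_i)_{S_i}\big)^2$$
is therefore positive. By compactness it is bounded away from zero.

Write $A=O^{\sf T}\operatorname{diag}(\lambda)O$ with $\lambda_1\le\dots\le\lambda_r\le1$. In the Cauchy–Binet expansion of each $\det(K_i^{\sf T}AK_i)$, keep only the term given by the maximizing family. This yields
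$$\Gamma(A)\ge-C+\sum_j(1-m_j)\log(1/\lambda_j),\qquad m_j=\sum_{i:\,j\in S_i}c_i .$$
The partial sums of $1-m_j$ are nonnegative, and $\log(1/\lambda_j)$ is nonnegative and nonincreasing. Summation by parts gives $\Gamma(A)\ge-C$.

Now choose $A$ with $\Gamma(A)<\inf\Gamma+1-\log2$, and use the inner product $v^{\sf T}Av'$. Suppose that some $v$ with $\|v\|_A=1$ has $\sum_ic_i\|P_iv\|_A^2\ge2$. The matrix $A'=A-\frac12Avv^{\sf T}A$ satisfies $0\prec A'\preceq I$. The matrix determinant lemma gives
$$\Gamma(A')-\Gamma(A)=\sum_ic_i\log\big(1-\tfrac12\|P_iv\|_A^2\big)+\log2\le\log2-1 .$$
This contradicts the choice of $A$. ∎

For $A\succ0$ and symmetric $Z$, define
$$Q(A,Z)=\int_0^\infty\operatorname{tr}\big[Z(A+uI)^{-1}Z(A+uI)^{-1}\big]\,du .$$
Lieb [16, Theorem 3] proved that $Q$ is jointly convex in $(A,Z)$. If both matrices are diagonal, then $Q(A,Z)=\sum_kZ_{kk}^2/A_{kk}$.

**Lemma E.3.** *Let $\rho$ be a bounded Lipschitz map from $\mathbb R^d$ to symmetric matrices, with $\rho\succeq\eta I$ for some $\eta>0$. Let $\bar\rho=\mathbb E\rho(x)$. Then*
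$$\mathbb E\operatorname{tr}\rho\log\rho-\operatorname{tr}\bar\rho\log\bar\rho\le\frac12\sum_{j=1}^d\mathbb E\,Q(\rho,\partial_j\rho).$$

*Proof.* Let $T_u$ be the Ornstein–Uhlenbeck semigroup acting entrywise, and let $\rho_u=T_u\rho$. Gaussian integration by parts gives
$$-\frac d{du}\mathbb E\operatorname{tr}\rho_u\log\rho_u=\sum_j\mathbb E\operatorname{tr}\big[\partial_j\rho_u\,\partial_j\log\rho_u\big]=\sum_j\mathbb E\,Q(\rho_u,\partial_j\rho_u).$$
We have $\partial_j\rho_u=e^{-u}T_u\partial_j\rho$. By joint convexity, Jensen's inequality and invariance of the Gaussian measure, the right side is at most $e^{-2u}\sum_j\mathbb E\,Q(\rho,\partial_j\rho)$. Integrate over $u\in(0,\infty)$, using that $\rho_u\to\rho$ as $u\to0$ and $\rho_u\to\bar\rho$ as $u\to\infty$, boundedly. ∎
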